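\documentclass[pra,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Learning to emulate few-body correlations of arbitrary fermionic processes\\ on randomly oriented inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that free fermions can reproduce the few-body output correlations of any quantum process on $n$ fermionic modes, provided that the input is randomly oriented. The input may be arbitrarily correlated. Its distribution must be invariant either under Majorana braids at fixed parity, or under orbital rotations at a fixed filling bounded away from $0$ and $1$. By applying the unknown process to halves of entangled states, a polynomial-time algorithm learns a mixture of Gaussian channels. For every fixed $k$ and any $\epsilon\ge n^{-1/5}$, this mixture matches the vector of $2k$-point output correlations with mean squared error $\mathcal{O}(\epsilon)$, relative to the largest squared norm that such a vector can have. The learned model is a random matchgate circuit with $\mathcal{O}(n^2)$ gates that acts on a single copy of the input, however complex the process may be. On the same input distributions, any one bounded output observable can be predicted to any mean squared error $\epsilon>0$ in time polynomial in $n$ and $1/\epsilon$. The corresponding guarantee for qubits is quasi-polynomial. The proofs rest on norm inequalities for fermionic correlations, including an approximate Wick theorem of every order.
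\end{abstract}

\maketitle

\section{Introduction}

A quantum process can be far too complex to describe and still be easy to predict. Huang, Chen, and Preskill \cite{HCP} proved this for every completely positive trace preserving (CPTP) map $\cE$ on $n$ qubits. If the input distribution is invariant under single-qubit Clifford gates, their machine learning (ML) algorithm learns the function
\begin{equation}
\rho\mapsto\Tr(O\,\cE(\rho))
\end{equation}
to mean squared error $\epsilon$ in time $n^{\mathcal{O}(\log(1/\epsilon))}$. A bound of the same form holds for non-classical product distributions \cite{Chen24}. Among the questions left open in \cite{HCP} is what can be guaranteed for fermions.

One motivation for that work was the hope of replacing a complex evolution by a short learned circuit \cite{Cirstoiu,Caro}. A predictor goes only part of the way. It takes reduced density matrices, which must be known or estimated from many copies of the input, and it returns numbers. In general it is not a quantum channel. We call a learned model an \emph{emulator} if it is a channel, so that it takes one copy of an unknown state and returns a state. Existing algorithms that learn fermionic circuits, such as \cite{Oszmaniec,CZ}, start from the promise that the process is free.

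In this work we learn an emulator with no promise on the process. We assume instead that the input is randomly oriented, meaning that its distribution is invariant under a natural group of mode transformations. We measure accuracy by the relative Euclidean error of the $2k$-point correlations, for fixed $k$. In this sense, \emph{every process is close to a mixture of free-fermion channels}. The squared error vanishes polynomially in $n$, and the mixture can be learned in polynomial time from ancilla-assisted experiments. Interactions may erase the few-body information in the input, or randomize the way it propagates. At this resolution, they offer no new way to transform it.

We also settle the efficiency of prediction for these input distributions. Any one bounded observable can be learned in time polynomial in both $n$ and $1/\epsilon$. For braid-invariant inputs, $\widetilde{\mathcal{O}}(\epsilon^{-3})$ experiments suffice, independently of $n$.

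Several earlier ideas enter the proofs. The decomposition of operators under mode transformations is familiar from fermionic classical shadows \cite{ZRM,Wan,Low} and from the study of matchgate landscapes \cite{Diaz}. Norm bounds that exploit the anticommutation of odd operators go back to Bell \cite{Bell}, and were developed for two-body operators by Hastings and O'Donnell \cite{HO} and by Christiansen \cite{Christiansen}. Measuring a small part of a state to simplify the rest is the method of Brand\~ao and Harrow \cite{BH}. The closest structural results are fermionic de Finetti and approximation theorems. They assume symmetry or high connectivity \cite{KZE,Negari,Burkat}, or concern pair correlations \cite{pairs}, and they describe states. Here the Gaussian components must be trace preserving, and they must be found efficiently.

\section{Predicting and emulating fermionic processes}

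We first explain what is being reproduced, on which inputs, and by what kind of model.

\subsection{Few-body correlations}

We represent $n$ modes on $n$ qubits by the Jordan--Wigner Majorana operators $\gamma_1,\ldots,\gamma_{2n}$, with parity operator $\bar Z=Z^{\otimes n}$. For $S=\{s_1<\cdots<s_{2k}\}$, let $\gamma_S=i^k\gamma_{s_1}\cdots\gamma_{s_{2k}}$, which is Hermitian. The $2k$-point correlations of a state form a vector
\begin{equation}
m_k(\rho)=\big(\Tr(\gamma_S\rho)\big)_{|S|=2k}\in\Lambda^{2k}\mathbb{R}^{2n},\qquad m(\rho)=\sum_{k\ge0}m_k(\rho).
\end{equation}
We write $|\cdot|$ for the Euclidean norm of a coefficient vector and $\norm{\cdot}$ for the operator norm. Two-forms are identified with real antisymmetric matrices, so $|K|^2=\sum_{a<b}K_{ab}^2$. We set $Q(K)=\sum_{a<b}K_{ab}\,i\gamma_a\gamma_b$. The covariance matrix of $\rho$ is $\Gamma=m_1(\rho)$. A Gaussian state obeys Wick's theorem, $m_k=\Gamma^{\wedge k}/k!$, or equivalently $m=e^{\Gamma}$ in the exterior algebra.

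A pure Gaussian state has $|m_k|^2=\binom nk$, and we will see that every state has $|m_k|^2\le(en/k)^k$. The natural relative error is therefore
\begin{equation}
\err_k(\rho,\rho')=n^{-k}\,|m_k(\rho)-m_k(\rho')|^2 .
\end{equation}
It controls at once all degree-$2k$ observables with coefficient norm $\mathcal{O}(n^{-k/2})$, including those chosen after the input is known. An example is the number of particles per mode in any subspace of orbitals. This error does not resolve individual local observables, which we treat separately by prediction.

\subsection{Flat distributions}

\begin{definition}[Flat distribution]\label{def:flat}
We consider two settings, each with its own sector of Fock space. A distribution $\cD$ on states supported in the sector is flat if it has the following invariance.
\begin{enumerate}
\item[(a)] The sector has even parity, and $\cD$ is invariant under each braid $\exp(\frac\pi4\gamma_a\gamma_{a+1})$.
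\item[(b)] The sector has a known number $p$ of particles, with $\nu_0\le p/n\le1-\nu_0$ for a constant $\nu_0>0$, and $\cD$ is invariant under the orbital rotations $\mathrm{U}(n)$.
\end{enumerate}
\end{definition}

Random pure Gaussian states of even parity and random Slater determinants are flat. So is any strongly correlated $p$-electron state written in random orbitals. Odd parity reduces to setting (a) by conjugating the input with $\gamma_1$. The process itself need not conserve parity or particle number.

Braids are the elementary fermionic Clifford gates. Unlike single-qubit gates they overlap, so together they permute all the Majorana operators. Invariance under single-mode gates would be too weak. Those gates only apply phases, so they fix every distribution on occupation strings, and on such inputs a process can compute an arbitrary Boolean function.

\subsection{Free-fermion channels}

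A Gaussian channel \cite{Bravyi} is specified by a real matrix $A$ and a real antisymmetric matrix $B$ with $\pm iB\le I-AA^\top$. It acts on correlations by
\begin{equation}\label{eq:channel}
m(\cG_{A,B}(\rho))=e^{B}\wedge A\,m(\rho),
\end{equation}
where $A$ acts on every index. In particular, $\Gamma\mapsto A\Gamma A^\top+B$. Such a channel is implemented by $\mathcal{O}(n^2)$ matchgates and $n$ ancilla modes. On Gaussian inputs it can be simulated classically in polynomial time \cite{TD,Bravyi}.

\section{Algorithm for learning an unknown fermionic process}

Let $\Pi$ project onto the sector, and let $\tau=\Pi/\Tr\Pi$. Let $\sigma$ be the product state in which each mode is occupied with probability $1/2$ in setting (a), or $p/n$ in setting (b). We add $n$ reference modes and use the $4n$ Majorana operators $\xi_a=\gamma_a^\top\otimes I$ and $\zeta_a=\bar Z\otimes\gamma_a$. Define
\begin{equation}
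\ket{\Omega}=\sum_{x\in\{0,1\}^n}\ket{x}\otimes\tau^{1/2}\ket{x},\qquad
\ket{\omega}=\sum_{x\in\{0,1\}^n}\ket{x}\otimes e^{i\pi\bar Z/4}\sigma^{1/2}\ket{x}.
\end{equation}
The state $\ket\Omega$ has a polynomial-size preparation circuit, which in setting (b) uses a Dicke state \cite{BE}. One call to $\cE$ then produces the Choi state $J=(\mathrm{id}\otimes\cE)(\ket\Omega\!\bra\Omega)$. The state $\ket\omega$ is a known Gaussian state and is never prepared. We write its covariance matrix in blocks, and define the convex set of covariance matrices with the same reference block:
\begin{equation}\label{eq:blocks}
\Gamma_\omega=\begin{pmatrix}F_0&-D_0^\top\\ D_0&F_1\end{pmatrix},\qquad
\cC=\left\{\Gamma=\begin{pmatrix}F_0&-D^\top\\ D&F\end{pmatrix}:\ F^\top=-F,\ \norm{\Gamma}\le1\right\}.
\end{equation}
Each $\Gamma\in\cC$ determines a Gaussian channel $\cG_\Gamma$, with $A=DD_0^{-1}$ and $B=F-AF_1A^\top$.

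\subsection{ML algorithm}\label{sec:algo}

Set $r=\lfloor1/\epsilon\rfloor$, $t=r^{-3/2}$, and $s=1-rt$.

\emph{Step 1: Find the collective variables.} Estimate every entry of $m_2(J)$ to accuracy $1/(8nr)$. This gives an estimate $\hat M$ of the symmetric operator $M$ on two-forms defined by
\begin{equation}
\ip{K}{MK}=\Tr(JQ(K)^2)=|K|^2+\ip{m_2(J)}{K\wedge K}.
\end{equation}
Let $K_1,\ldots,K_r$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $\hat M$.

\emph{Step 2: Measure them jointly.} Place a copy of $J$ in register $0$, and add $r$ maximally mixed registers of the same size. Mix the registers mode by mode with a rotation in $\mathrm{SO}(r+1)$ whose first column is $(\sqrt s,\sqrt t,\ldots,\sqrt t)$. For each $j\ge1$, measure $Q(K_j)$ on register $j$. If the outcome is $q_j$, let $z_j$ be the integer nearest to $sq_j/t$, and record $z=\sum_jz_jK_j$. Repeat to obtain $z^{(1)},\ldots,z^{(r^2)}$.

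\emph{Step 3: Complete the samples to channels.} For a tuple $X=(X_1,\ldots,X_{r^2})$ of two-forms, define
\begin{equation}
\norm{X}_\sharp^2=\max_{|K|=1}\frac1{r^2}\sum_{i}\ip{X_i}{K}^2 .
\end{equation}
Find $\hat\Gamma_1,\ldots,\hat\Gamma_{r^2}\in\cC$ that minimize $\norm{(\hat\Gamma_i-z^{(i)})_i}_\sharp$ to within additive error $1$. This is a semidefinite program. Output
\begin{equation}
\cF=\frac1{r^2}\sum_{i}\cG_{\hat\Gamma_i}.
\end{equation}

\subsection{Rigorous guarantee}

Constants denoted $C$ or $C_k$ depend at most on $\nu_0$ and the displayed index, and may change from line to line.

\begin{theorem}[Emulating an unknown fermionic process]\label{thm:emulate}
Fix either setting of Definition~\ref{def:flat}. Let $\cE$ be any CPTP map on $n$ modes, and let $n^{-1/5}\le\epsilon\le1/2$. The algorithm uses $\mathcal{O}(n^6\epsilon^{-2}\log n)$ copies of $J$ and $\poly(n)$ time. With probability at least $9/10$, the mixture $\cF$ of Gaussian channels that it outputs satisfies
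\begin{equation}
\E_{\rho\sim\cD}\ \err_k\big(\cE(\rho),\cF(\rho)\big)\le C_k\,\epsilon
\end{equation}
simultaneously for all flat distributions $\cD$ in that setting and all $k\ge1$.
\end{theorem}

The algorithm is told neither $\cD$ nor $k$. Ignoring the input would not achieve this guarantee, because a constant model has error $\Omega(1)$ for the identity channel on random Slater determinants. For Gaussian inputs, the invariance assumption can be relaxed a great deal.

\begin{corollary}[Smooth distributions]\label{cor:smooth}
Let $\cD_0$ be the uniform distribution on even pure Gaussian states in setting (a), or on $p$-particle Slater determinants in setting (b). On the success event of Theorem~\ref{thm:emulate}, every distribution $\cD$ satisfies
\begin{equation}
\E_{\rho\sim\cD}\ \err_k\big(\cE(\rho),\cF(\rho)\big)\le C_k\left(\epsilon+\frac{D_{\mathrm{KL}}(\cD\Vert\cD_0)}{n}\right).
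\end{equation}
\end{corollary}

For example, $\cD$ may be uniform on an adversarially chosen $e^{-\epsilon n}$ fraction of the Slater determinants. On the other hand, some inverse-polynomial restriction on $\epsilon$ is unavoidable.

\begin{proposition}[A limit on Gaussian emulation]\label{prop:floor}
If $4$ divides $n$, there is a channel $\cE$ such that $\err_2(\cE(\rho),\cF(\rho))\ge0.4/n$ for every mixture $\cF$ of Gaussian channels and every Gaussian input $\rho$.
\end{proposition}

Prediction has no such limit.

\begin{theorem}[Predicting in fully polynomial time]\label{thm:predict}
Fix either setting and $\epsilon,\delta\in(0,1)$. Let $\cE$ be any CPTP map on $n$ modes, and let $O$ be any observable with $\norm O\le1$ that the learner can measure. Using $\poly(n,1/\epsilon)\log(2/\delta)$ experiments and time, one can learn a linear function $h$ of $\poly(n,1/\epsilon)$ input correlations such that, with probability at least $1-\delta$,
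\begin{equation}
\E_{\rho\sim\cD}|h(\rho)-\Tr(O\,\cE(\rho))|^2\le\epsilon\quad\text{for all flat }\cD.
\end{equation}
In setting (a), $\widetilde{\mathcal{O}}(\epsilon^{-3})\log(2/\delta)$ experiments on random Gaussian inputs suffice, with no ancillas. In setting (b), the experiments use $J$ and the degree of the polynomial depends on $\nu_0$.
\end{theorem}

A typical $2k$-point correlation of a flat input has squared size $\mathcal{O}(n^{-k})$. The informative regime of Theorem~\ref{thm:predict} is therefore $\epsilon\lesssim1/n$, where polynomial dependence on $1/\epsilon$ matters most.

\section{Proof ideas}

Appendix~\ref{app:gauss} collects facts about Gaussian states, and Appendix~\ref{app:norm} proves the norm inequalities. Appendix~\ref{app:choi} uses them to analyze the algorithm on the Choi state. The remaining appendices transfer this analysis to flat inputs.

\subsection{Norm inequalities for fermionic correlations}

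There are about $n^{2k}$ monomials of degree $2k$, but anticommutation prevents most of them from being large together. A beam splitter between two copies of the state gives a bound that is uniform in the degree.

\begin{lemma}[Total correlation]\label{lem:total}
Every $n$-mode state satisfies $\sum_ky^k|m_k(\rho)|^2\le(1+y)^n$ for all $y\ge0$. Hence, for $1\le k\le n$,
\begin{equation}
|m_k(\rho)|^2\le b_k:=\frac{n^n}{k^k(n-k)^{n-k}}\le\min\left\{\Big(\frac{en}k\Big)^k,\ \sqrt{8k}\binom nk\right\}.
\end{equation}
\end{lemma}

For fixed degree and large $n$, bounds of this type follow from the Lov\'asz theta function \cite{HO,Linz}. Uniformity in $k$ is what gives Theorem~\ref{thm:predict} for every $\epsilon$. The second inequality says that the leading order $n^k$ is entirely explained by Wick's theorem, unless some quadratic observable has large fluctuations.

\begin{theorem}[Approximate Wick theorem]\label{thm:wick}
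Let $\rho_z$ be a random $n$-mode state with covariance matrix $\Gamma_z$. Suppose that $L\ge1$ and $\E_z\Var_{\rho_z}Q(K)\le L|K|^2$ for all $K$. Then, for every $k$,
\begin{equation}
\Big|\E_z\big[m_k(\rho_z)-\Gamma_z^{\wedge k}/k!\big]\Big|^2\le C_k\,L\,n^{k-1}.
\end{equation}
\end{theorem}

\subsection{Learning a Gaussian model of the Choi state}

Only a few quadratic observables can fluctuate on the scale $n$. They need not commute, but Step 2 taps a separate weak beam for each one. Conditioned on the outcomes, the remaining state satisfies Theorem~\ref{thm:wick} with $L=\mathcal{O}(n/r)$.

The outcomes contain only $\mathcal{O}(r\log n)$ bits, so conditioning barely changes the reference system. The conditional covariance matrices are therefore close to $\cC$, which is the condition for trace preservation. The learner sees only $r$ coordinates of each matrix. The unseen coordinates are needed for positivity, but they average away if they point in scattered directions. Step 3 finds a completion with that property.

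\subsection{Learning an unknown fermionic process}

Under a flat distribution, the degree-$2j$ part of an observable contributes to the squared error with weight about $n^{-j}$. Thus $m_k(\cE(\rho))$ is a linear function of $m_0(\rho),\ldots,m_k(\rho)$, up to relative error $\mathcal{O}(1/n)$. The coefficients of this function are correlations of $J$, which the Gaussian model reproduces.

\section{Outlook}

On flat inputs, and at the resolution of $\err_k$, mixtures of Gaussian channels exhaust the behavior of fermionic processes. They form a physical model class that needs no assumption on the dynamics and can be fitted by convex optimization.

Several questions remain. For $k=2$, the best possible emulation error lies between the orders $n^{-1}$ and $n^{-1/5}$, and we have not determined it. We have not tried to optimize the number of experiments or the growth of $C_k$. We also do not know whether an emulator can be learned in polynomial time without a reference system. Finally, it would be interesting to treat inputs that are randomized only within energy shells, as in kinetic theory, and to treat bosons, for which the anticommutation arguments are unavailable.

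\appendix

\section{Gaussian states and channels}\label{app:gauss}

We use the following standard facts \cite{Bravyi}, for $n$ modes and also for $2n$ modes. Every covariance matrix has $\norm\Gamma\le1$, and hence $|\Gamma|^2\le n$. Every real antisymmetric contraction is the covariance matrix of a Gaussian state, which is pure exactly when $\Gamma^2=-I$. Conjugating a Gaussian state by $e^{Q(K)}$ on both sides and normalizing gives a Gaussian state. Also $\norm{Q(K)}\le\sqrt n|K|$, and every state satisfies
\begin{equation}\label{eq:square}
\Tr(\rho\,Q(K)^2)=|K|^2+\ip{m_2(\rho)}{K\wedge K}.
\end{equation}

For a Gaussian state $\sigma_\Gamma$, Wick's theorem gives
\begin{equation}\label{eq:gvar}
\Var_{\sigma_\Gamma}Q(K)=\tfrac12\Tr\big(K^\top K-K^\top\Gamma K\Gamma^\top\big)\le2|K|^2 .
\end{equation}
The second derivative of $u\mapsto\ln\Tr(\sigma_\Gamma e^{uQ(K)})$ is such a variance. Integrating twice,
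\begin{equation}\label{eq:mgf}
\Tr(\sigma_\Gamma e^{Q(K)})\le\exp\big(\ip{\Gamma}{K}+|K|^2\big).
\end{equation}

We also need an elementary estimate. If $u$ and $v$ are random homogeneous forms of total degree $2k$, then
\begin{equation}\label{eq:wedge}
|\E u\wedge v|^2\le4^k\,|\E u\otimes v|^2\le4^k\,\E|u|^2\cdot\max_{|w|=1}\E\ip vw^2 .
\end{equation}
The first inequality holds because each coordinate of a wedge product has at most $4^k$ terms. The second is Cauchy--Schwarz, applied to each coordinate of $u$.

To implement Eq.~\eqref{eq:channel}, put $R=(I-AA^\top)^{1/2}$. The condition $\pm iB\le R^2$ lets us write $B=RB'R$ with $\norm{B'}\le1$. Prepare ancillas in the state $\sigma_{B'}$, apply a rotation in $\mathrm{SO}(4n)$ whose first $2n$ rows are $(A\ \ R)$, and discard the ancillas. The joint input has correlations $m(\rho)\wedge e^{B'}$, so the output satisfies Eq.~\eqref{eq:channel}.

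\begin{lemma}[Channels from covariance matrices]\label{lem:choi}
The state $\ket\omega$ is Gaussian and $F_0^2=-\mu^2I$, where $\mu=0$ in setting (a) and $\mu=|1-2p/n|$ in setting (b). For $\Gamma\in\cC$, the map $\cG_\Gamma$ is a Gaussian channel. For every even operator $Y$ commuting with $\sigma$ and every even set $T$,
\begin{equation}\label{eq:gchoi}
\Tr\big(\sigma_\Gamma\,(Y^\top\otimes\gamma_T)\big)=\Tr\big(\sigma\,Y\,\cG_\Gamma^\dagger(\gamma_T)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $W=e^{i\pi\bar Z/4}$. Since $\gamma_aW\bar Z\gamma_a=iW$, the vector $\sum_x\ket x\otimes W\ket x$ is an eigenvector of every $\xi_a\zeta_a$, so it is Gaussian. The operator $\sigma^{1/2}$ is proportional to the exponential of a quadratic, so $\ket\omega$ is Gaussian too. Its reference marginal is $\sigma$, which gives $F_0^2=-\mu^2I$.

By purity, $D_0^\top D_0=(1-\mu^2)I$, so $D_0$ is invertible. Purity also implies that $I+i\Gamma_\omega$ has rank $2n$. Its Schur complement therefore vanishes, that is, $I+iF_1=D_0(I+iF_0)^{-1}D_0^\top$. For $\Gamma\in\cC$, the Schur complement of $I+i\Gamma\ge0$ is
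\begin{equation}
0\le I+iF-D(I+iF_0)^{-1}D^\top=I+iF-A(I+iF_1)A^\top=I+iB-AA^\top .
\end{equation}
Together with its complex conjugate, this is the condition for a channel.

Finally, $\Gamma=(I\oplus A)\Gamma_\omega(I\oplus A)^\top+0\oplus B$. By Eq.~\eqref{eq:channel}, the states $\sigma_\Gamma$ and $(\mathrm{id}\otimes\cG_\Gamma)(\ket\omega\!\bra\omega)$ agree on operators that are even on both sides. Since $Y$ commutes with $W\sigma^{1/2}$, Eq.~\eqref{eq:gchoi} follows.
\end{proof}

\section{Norm inequalities for fermionic correlations}\label{app:norm}

\subsection{Proof of Lemma~\ref{lem:total}}

Averaging $\rho$ with $\bar Z\rho\bar Z$ removes the odd correlations and leaves the even ones unchanged. The operators $\gamma_a\otimes\gamma_a$ are commuting Hermitian involutions; their sum is the two-copy operator of \cite{Bravyi}. Hence $U=(1+y)^{-n}\prod_a(I+i\sqrt y\,\gamma_a\otimes\gamma_a)$ is unitary. For $|S|=2k$ we have $i^{2k}\prod_{a\in S}\gamma_a\otimes\gamma_a=\gamma_S\otimes\gamma_S$. Expanding the product gives
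\begin{equation}
\sum_ky^k|m_k(\rho)|^2=(1+y)^n\Tr\big(U(\rho\otimes\rho)\big)\le(1+y)^n .
\end{equation}
The infimum of $(1+y)^n/y^k$ is $b_k$. The remaining claims follow from the standard estimates \cite{MS}
\begin{equation}\label{eq:binom}
\Big(\frac nk\Big)^k\le b_k\le\Big(\frac{en}k\Big)^k,\qquad \binom nk\ge\frac{b_k}{\sqrt{8k}},\qquad \sum_{j\le k}\binom nj\le b_k\quad(k\le n/2). \qed
\end{equation}

\subsection{From quadratic observables to all orders}

Let $g_S$ be the ordered product of the $\gamma_a$ with $a\in S$, for a set $S$ of any size. Write $\norm X_\rho^2=\Tr(\rho X^\dagger X)$. Let $\beta_q$ be the maximum of $\norm{\sum_{|S|=q}w_Sg_S}_\rho^2$ over real unit vectors $w$.

\begin{lemma}[Second moments]\label{lem:second}
If $\beta_2\le L$ with $L\ge1$, then $\beta_{2k}\le C_kLn^{k-1}$ for every $k\ge1$.
\end{lemma}

\begin{proof}
We have $\beta_0=\beta_1=1$. Fix a unit vector $w$ of degree $q$, and put $X_T=\sum_{S\supseteq T}w_Sg_S$. This is the unitary $g_T$ times a real homogeneous polynomial of degree $q-|T|$. Therefore
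\begin{equation}
\norm{X_T}_\rho^2\le\beta_{q-|T|}\sum_{S\supseteq T}w_S^2 .
\end{equation}
Since $X_\emptyset=q^{-1}\sum_aX_{\{a\}}$, the triangle and Cauchy--Schwarz inequalities give $\beta_q\le(2n/q)\beta_{q-1}$. We use this bound when $q$ is even.

When $q$ is odd, disjoint monomials of degree $q$ anticommute. By inclusion--exclusion,
\begin{equation}
\sum_T(-1)^{|T|}X_T^\dagger X_T=\sum_{S\cap S'=\emptyset}w_Sw_{S'}\,g_S^\dagger g_{S'}=0 .
\end{equation}
Isolating the term $T=\emptyset$ gives $\beta_q\le\sum_{l\ge1}\binom ql\beta_{q-l}$, with no factor of $n$. Induction on $q$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wick}}

We cancel the covariance with a balanced beam splitter, the operation known as fermionic convolution \cite{LB}. Let $\tilde\rho_z=\cG_{I/\sqrt2,\,-\Gamma_z/2}(\rho_z)$ and $\tilde\rho=\E_z\tilde\rho_z$. Let $W_{z,j}$ be the degree-$2j$ part of $e^{-\Gamma_z}\wedge m(\rho_z)$. Then Eq.~\eqref{eq:channel} gives
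\begin{equation}
m_j(\tilde\rho_z)=2^{-j}W_{z,j},\qquad W_{z,1}=0,\qquad W_{z,2}=m_2(\rho_z)-m_2(\sigma_{\Gamma_z}).
\end{equation}
The states $\rho_z$ and $\sigma_{\Gamma_z}$ give $Q(K)$ the same mean. Hence, by Eq.~\eqref{eq:square},
\begin{equation}
\Tr(\tilde\rho\,Q(K)^2)=|K|^2+\tfrac14\E_z\big[\Var_{\rho_z}Q(K)-\Var_{\sigma_{\Gamma_z}}Q(K)\big]\le2L|K|^2 .
\end{equation}
The square of a mean is at most the second moment. Applying Lemma~\ref{lem:second} to $\tilde\rho$, we get for every unit vector $w$ and every $j\ge1$
\begin{equation}
\E_z\ip{W_{z,j}}{w}^2\le4^j\,\Big\lVert\sum_Sw_S\gamma_S\Big\rVert_{\tilde\rho}^2\le C_jLn^{j-1}.
\end{equation}
Since $m(\rho_z)=e^{\Gamma_z}\wedge\sum_jW_{z,j}$,
\begin{equation}
m_k(\rho_z)-\frac{\Gamma_z^{\wedge k}}{k!}=\sum_{j=2}^k\frac{\Gamma_z^{\wedge(k-j)}}{(k-j)!}\wedge W_{z,j}.
\end{equation}
The first factor in each term has squared norm at most $n^{k-j}$. By Eq.~\eqref{eq:wedge}, the mean of each term has squared norm at most $C_kLn^{k-1}$. \qed

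\section{Learning a Gaussian model of the Choi state}\label{app:choi}

Throughout this appendix $2\le r\le n^{1/5}$, so $r^4\le n/r$. Step 1 measures $\mathcal{O}(n^4)$ monomials, each $\mathcal{O}(n^2r^2\log n)$ times. By Hoeffding's inequality it reaches the required accuracy with probability at least $29/30$. The space of two-forms has dimension at most $8n^2$, so then $\norm{\hat M-M}\le n/r$. We condition on this outcome.

Let $\mathsf P$ project onto the span of $K_1,\ldots,K_r$. In Step 2, let $p_z$ be the probability of $z$. Let $\rho_z$ be the state of register $0$ conditioned on $z$, and let $\Gamma_z$ be its covariance matrix.

\begin{lemma}[Effect of the joint measurement]\label{lem:tap}
The following hold.
\begin{enumerate}
\item[(i)] $\E_zm_k(\rho_z)=s^km_k(J)$.
\item[(ii)] $\E_z|\mathsf P\Gamma_z-z|^2\le Cn/r$, and $\E_z\ip{\Gamma_z}K^2\le Cn/r$ for every unit $K$ with $\mathsf PK=0$.
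\item[(iii)] $\E_z\Var_{\rho_z}Q(K)\le Cn/r$ for every unit $K$.
\item[(iv)] There are $\Gamma'_z\in\cC$ with $\E_z|\Gamma_z'-\Gamma_z|^2\le Cn/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\rho=\E_z\rho_z$. It is obtained from $J$ by the channel $\cG_{\sqrt sI,0}$, which proves (i).

\emph{Measured directions.} After mixing, the Majorana operators of any one register have the form $u\eta_a+v\eta'_a$ with $u^2+v^2=1$. Here $\eta$ belongs to $J$, and $\eta'$ belongs to the maximally mixed ancillas. The observable $Q(K)$ on this register equals $u^2Q_\eta(K)+R$, where
\begin{equation}
R=v^2Q_{\eta'}(K)+iuv\sum_{a,b}K_{ab}\eta_a\eta'_b,\qquad \langle R^2\rangle=(v^4+2u^2v^2)|K|^2\le|K|^2 .
\end{equation}
To compute $\langle R^2\rangle$ we used that every monomial containing an ancilla operator has mean zero.

Write $Q^{(j)}$ for the observable on register $j$. We have $u^2=s$ for register $0$ and $u^2=t$ for the others, so the term $Q_\eta(K_j)$ cancels in $Q^{(0)}(K_j)-(s/t)Q^{(j)}(K_j)$. This operator therefore has second moment at most $(1+1/t)^2$. It commutes with all the measured observables. Allowing for rounding,
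\begin{equation}\label{eq:resolved}
\E_z\Var_{\rho_z}Q(K_j)+\E_z\big(\ip{\Gamma_z}{K_j}-z_j\big)^2\le(3/2+1/t)^2\le Cr^3 .
\end{equation}
Summing over $j$ proves the first part of (ii).

\emph{Unmeasured directions.} Since $|\Gamma_z|^2\le2n$, Eq.~\eqref{eq:resolved} gives $\sum_j\Tr(\bar\rho\,Q(K_j)^2)\le Cr^4+2n\le Cn$. By (i),
\begin{equation}
\Tr(\bar\rho\,Q(K)^2)=(1-s^2)|K|^2+s^2\ip K{MK}.
\end{equation}
If $K$ is a unit vector with $\mathsf PK=0$, the choice of the $K_j$ implies $\ip K{MK}\le r^{-1}\sum_j\ip{K_j}{MK_j}+2n/r$. Therefore
\begin{equation}\label{eq:unresolved}
\E_z\Var_{\rho_z}Q(K)+\E_z\ip{\Gamma_z}K^2=\Tr(\bar\rho\,Q(K)^2)\le Cn/r .
\end{equation}
This completes (ii). The mean variance is a positive semidefinite quadratic form. Its trace on the range of $\mathsf P$ is at most $Cr^4$, and Eq.~\eqref{eq:unresolved} bounds it on the orthogonal complement. This proves (iii).

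\emph{The reference block.} In both settings $\tau\le(n+1)\sigma$. In setting (b), this holds because $p$ is the most likely particle number under $\sigma$. After attenuation, Eq.~\eqref{eq:mgf} shows that every $K$ supported on the reference satisfies
\begin{equation}
p_z\Tr(\rho_ze^{Q(K)})\le\Tr(\bar\rho\,e^{Q(K)})\le(n+1)\exp\big(s\ip{F_0}K+|K|^2\big).
\end{equation}
Write the reference block of $\Gamma_z$ as $sF_0+\Delta_z$. Jensen's inequality with $K=\Delta_z/2$ gives $|\Delta_z|^2\le4\ln((n+1)/p_z)$. Each integer $z_j$ has absolute value at most $\sqrt{2n}/t+1\le Cn$. The entropy of $z$ is thus at most $Cr\ln n$, and
\begin{equation}\label{eq:entropy}
\E_z|\Delta_z|^2\le Cr\ln n .
\end{equation}

\emph{Restoring trace preservation.} Put $\alpha=r^{-1/2}=1-s$. The singular vectors of $\Delta_z$ with singular value above $\alpha$ span a space $V$ of dimension at most $2r|\Delta_z|^2$. Let $P_z$ project onto $V+F_0V$. It commutes with $F_0$, because $F_0$ is antisymmetric and $F_0^2$ is a scalar. Set
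\begin{equation}
\Gamma''_z=(I-P_z)\Gamma_z(I-P_z)+P_zF_0P_z .
\end{equation}
This is an antisymmetric contraction, and $|\Gamma''_z-\Gamma_z|^2\le C\,\mathrm{rank}\,P_z\le Cr|\Delta_z|^2$. Its reference block is $F_0+\Delta'$ with $\norm{\Delta'}\le2\alpha$. Let $\theta=2\alpha/(2\alpha+1-\mu)$, and define
\begin{equation}
\Gamma'_z=(1-\theta)\,\Gamma''_z+\theta\Big[\Big(F_0-\frac{1-\theta}\theta\Delta'\Big)\oplus0\Big].
\end{equation}
The matrix in square brackets is a contraction, and the reference block of $\Gamma_z'$ is $F_0$. So $\Gamma_z'\in\cC$. Moreover $|\Gamma'_z-\Gamma''_z|^2\le8\theta^2n\le Cn/r$. With Eq.~\eqref{eq:entropy} and $r^2\ln n\le Cn/r$, this proves (iv).
\end{proof}

\begin{proposition}[Gaussian model of the Choi state]\label{prop:state}
Let $\hat J=r^{-2}\sum_i\sigma_{\hat\Gamma_i}$. With probability at least $9/10$ over the whole algorithm,
\begin{equation}
|m_k(J)-m_k(\hat J)|^2\le C_kn^k/r\quad\text{for all }k.
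\end{equation}
\end{proposition}

\begin{proof}
We pass from $J$ to $\hat J$ in four steps, each with squared error at most $C_kn^k/r$.

First, we replace $J$ by $\bar\rho$. Lemmas~\ref{lem:total} and~\ref{lem:tap}(i) bound the error, since $(1-s^k)^2\le k^2/r$.

Second, we replace $\bar\rho$ by $\E_z\sigma_{\Gamma_z}$, using Theorem~\ref{thm:wick} and Lemma~\ref{lem:tap}(iii).

Third, we replace the expectation by the average over the samples $\Gamma_i=\Gamma_{z^{(i)}}$. The squared error $e_k$ in $m_k$ has mean at most $(2n)^k/r^2$. By Markov's inequality, $\sum_{k\ge1}(4n)^{-k}e_k\le30/r^2$ except with probability $1/30$.

Fourth, we replace $\Gamma_i$ by $\hat\Gamma_i$. Let $\mathbf\Gamma,\mathbf\Gamma',\hat{\mathbf\Gamma},\mathbf z$ denote the corresponding tuples. Since $\mathbf\Gamma'$ is feasible in Step 3,
\begin{equation}\label{eq:sdp}
\norm{\hat{\mathbf\Gamma}-\mathbf\Gamma}_\sharp\le1+\norm{\mathbf\Gamma'-\mathbf\Gamma}_\sharp+2\norm{\mathsf P\mathbf\Gamma-\mathbf z}_\sharp+2\norm{(I-\mathsf P)\mathbf\Gamma}_\sharp .
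\end{equation}
We always have $\norm X_\sharp^2\le r^{-2}\sum_i|X_i|^2$. So the first two norms on the right have mean square at most $Cn/r$, by Lemma~\ref{lem:tap}(iv) and (ii). The square of the last norm is the operator norm of an empirical second-moment matrix, formed from $r^2$ independent vectors of squared length at most $2n$. The mean of this matrix has norm at most $Cn/r$ by (ii). Its expected Frobenius distance from that mean is at most $2n/r$. Hence $\norm{\hat{\mathbf\Gamma}-\mathbf\Gamma}_\sharp^2\le Cn/r$, except with probability $1/30$.

Two-forms commute, so $\hat\Gamma_i^{\wedge k}-\Gamma_i^{\wedge k}=u_i\wedge(\hat\Gamma_i-\Gamma_i)$ with $|u_i|^2\le C_kn^{k-1}$. Eq.~\eqref{eq:wedge}, applied with a uniformly random index $i$, bounds the squared error of this step by $C_kn^k/r$. Including Step 1, the total failure probability is at most $1/10$.
\end{proof}

\section{Mean squared error under flat distributions}\label{app:mse}

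Write $\norm X_\tau^2=\Tr(\tau X^\dagger X)$. For a Majorana polynomial $Y$, let $|Y|^2=2^{-n}\Tr(Y^\dagger Y)$ be its squared coefficient norm. In setting (b), put $p_*=\min(p,n-p)$ and $d=\binom np$.

\begin{lemma}[Mean squared error]\label{lem:mse}
The operators on the sector split into $\tau$-orthogonal spaces $V_j$, with $0\le j\le n/2$ in setting (a) and $0\le j\le p_*$ in setting (b). For each flat $\cD$ there are weights $w_j\le1$ such that
\begin{equation}\label{eq:mse}
\E_{\rho\sim\cD}|\Tr(X\rho)|^2=\sum_jw_j\norm{X_j}_\tau^2,
\end{equation}
where $X_j$ is the component of $X$ in $V_j$. For $j\ge1$ the weights satisfy
\begin{align}
\text{(a)}\quad&w_j\le b_j\Big/\binom{2n}{2j}\le\frac{4\sqrt j}{b_j},\label{eq:wa}\\
\text{(b)}\quad&w_j\le\sqrt{8j}\Big/\binom{p_*}{j},\qquad\text{and}\qquad w_j\le\frac{8n(n+1)}{\sqrt d}\ \text{ if }j\ge\tfrac34p_* .\label{eq:wb}
\end{align}
Except for $j=n/2$ in setting (a), $V_j$ is the restriction of a space $\tilde V_j$ of homogeneous degree-$2j$ polynomials that commute with $\Pi$ and $\sigma$. On this space $\norm Y_\tau^2=\kappa_j|Y|^2$, where $\kappa_j=1$ in setting (a) and $\kappa_j=4^j\binom{n-2j}{p-j}/d$ in setting (b).
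\end{lemma}

\begin{proof}
\emph{Setting (a).} On the even sector, $\gamma_S=\pm\gamma_{S^c}$. Choose one set of size at most $n$ from each complementary pair of even sets, and call the resulting family $\mathcal S$. The operators $\Pi\gamma_S$ with $S\in\mathcal S$ form a $\tau$-orthonormal basis. Let $V_j$ be the span of those with $|S|=2j$.

For distinct $S,S'\in\mathcal S$, some pair $\{a,a+1\}$ meets $S\triangle S'$ exactly once. The square of the corresponding braid flips the sign of $\Tr(\gamma_S\rho)\Tr(\gamma_{S'}\rho)$, so this product has mean zero. Braids generate all permutations up to signs. Thus $\E\Tr(\gamma_S\rho)^2$ depends only on $|S|=2j$, and equals $w_j=\E|m_j(\rho)|^2/\binom{2n}{2j}$. Lemma~\ref{lem:total} and Eq.~\eqref{eq:binom} give Eq.~\eqref{eq:wa}.

\emph{Setting (b).} By Pieri's rule, the operators on the $p$-particle sector split into inequivalent irreducible representations $V_j$ of $\mathrm U(n)$. Their highest weights are $(1^j,0,\ldots,0,(-1)^j)$, and $\dim V_j=\binom nj^2-\binom n{j-1}^2$. Schur orthogonality gives Eq.~\eqref{eq:mse}, with $w_j\le d/\dim V_j$ because $\Tr\rho^2\le1$.

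For disjoint $j$-sets $R,R'$ of modes, let $Y_{R,R'}=\prod_{i\in R}a_i^\dagger\prod_{i\in R'}a_i$, where $a_i$ is an annihilation operator. Up to sign these lie in one orbit, which contains a highest weight vector. Let $\tilde V_j$ be the span of that orbit. We have $|Y_{R,R'}|^2=4^{-j}$ and $\norm{Y_{R,R'}}_\tau^2=\binom{n-2j}{p-j}/d$, so Schur's lemma gives the value of $\kappa_j$. The $Y_{R,R'}$ are mutually orthogonal. Summing Eq.~\eqref{eq:mse} over them and using Bessel's inequality,
\begin{equation}
w_j\binom pj\binom{n-p}j=\sum_{R,R'}\E|\Tr(Y_{R,R'}\rho)|^2\le4^{-j}b_j\le4^{-j}\sqrt{8j}\binom nj .
\end{equation}
For $l\ge j$, the ratio $\binom{2l}j/\binom lj$ is nonincreasing in $l$, so it is at most $4^j$. Hence $\binom nj\le4^j\binom{n-p_*}j$, which proves the first bound in Eq.~\eqref{eq:wb}.

For the second bound, $\dim V_j\ge\binom nj^2/(n+1)\ge b_j^2/(8n(n+1))$. Since $\ln b_j$ is concave in $j$ and $b_0=1$, we have $b_j\ge b_{p_*}^{j/p_*}\ge d^{3/4}$ when $j\ge\frac34p_*$.

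In both settings the mean input is $\tau$. The inequality $|\Tr(X\rho)|^2\le\Tr(\rho X^\dagger X)$ then gives $w_j\le1$.
\end{proof}

For fixed $k$ and all $n\ge n_0(k,\nu_0)$, the lemma implies
\begin{equation}\label{eq:weights}
w_j\le C_k\,n^{-\min(j,\,k+1)}\ \text{ for all }j,\qquad\kappa_j\ge1/C_k\ \text{ for }j\le k .
\end{equation}
This is immediate for $j\le k+1$. For larger $j$, use $b_j\ge b_{k+2}$ in setting (a). In setting (b), use $\binom{p_*}j\ge\binom{p_*}{k+2}$ when $j\le\frac34p_*$, and $d\ge2^{p_*}$ otherwise.

\section{Emulating an unknown fermionic process}\label{app:emulate}

\subsection{Proof of Theorem~\ref{thm:emulate}}

Step 1 dominates the number of copies. Step 2 uses Gaussian unitaries and occupation measurements on $2n(r+1)$ modes. Step 3 is a semidefinite program of polynomial size over $\cC$, which contains the strictly feasible point $F_0\oplus0$. This gives the resource bounds.

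Assume the event of Proposition~\ref{prop:state}, and fix $k$. If $n<n_0(k,\nu_0)$, the claim follows by enlarging $C_k$, because $\err_k$ is bounded and $\epsilon\ge n_0^{-1/5}$. Otherwise, let $X^T=\Pi(\cE-\cF)^\dagger(\gamma_T)\Pi$, so that $\norm{X^T}_\tau\le2$. By Lemma~\ref{lem:mse},
\begin{equation}\label{eq:total}
\E_{\rho\sim\cD}|m_k(\cE(\rho))-m_k(\cF(\rho))|^2=\sum_jw_j\sum_{|T|=2k}\norm{X^T_j}_\tau^2 .
\end{equation}
By Eq.~\eqref{eq:weights}, the terms with $j>k$ sum to at most $4\binom{2n}{2k}C_kn^{-k-1}\le C_kn^{k-1}$.

Now fix $j\le k$. Let $Y$ range over a basis of $\tilde V_j$ that is orthonormal in the coefficient norm. The space is closed under adjoints, so we may take the basis to be Hermitian. Define three arrays,
\begin{equation}
x_{Y,T}=\Tr(\tau Y\cE^\dagger(\gamma_T)),\qquad x'_{Y,T}=\Tr(\sigma Y\cF^\dagger(\gamma_T)),\qquad x''_{Y,T}=\Tr(\tau Y\cF^\dagger(\gamma_T)).
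\end{equation}
Then $\sum_T\norm{X^T_j}_\tau^2=\kappa_j^{-1}|x-x''|^2$. The entries of $x$ are the expectations of $Y^\top\otimes\gamma_T$ in $J$. By Eq.~\eqref{eq:gchoi}, the entries of $x'$ are their expectations in $\hat J$. These operators are orthonormal homogeneous polynomials of degree $2(j+k)$. Bessel's inequality and Proposition~\ref{prop:state} give
\begin{equation}\label{eq:first}
|x-x'|^2\le|m_{j+k}(J)-m_{j+k}(\hat J)|^2\le C_kn^{j+k}/r .
\end{equation}

It remains to compare $\sigma$ with $\tau$. By Eq.~\eqref{eq:channel}, $\cF^\dagger(\gamma_T)=\sum_{l\le k}\sum_{|S|=2l}L^{(l)}_{T,S}\gamma_S$. Here $L^{(l)}$ is an average of maps $w\mapsto B^{\wedge(k-l)}\wedge Aw/(k-l)!$, so $\norm{L^{(l)}}^2\le C_kn^{k-l}$. Define
\begin{equation}
H^{(l)}_{S,R}=\Tr\big((\tau-\sigma)\gamma_R\gamma_S\big),\qquad|S|=2l,\quad|R|=2j .
\end{equation}
Both states are diagonal. An entry therefore vanishes unless $R\triangle S$ is a union of pairs $\{2i-1,2i\}$. Choosing $u$ common indices and $j+l-u$ pairs shows that there are at most $C_kn^{j+l}$ such entries. Up to a phase, each is the difference between two expectations of a product of at most $2k$ Pauli $Z$ operators. In setting (a) this difference is zero. In setting (b) it is at most $C_k/n$, by comparing sampling with and without replacement. Hence $\norm{H^{(l)}}_F^2\le C_kn^{j+l-2}$, and
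\begin{equation}\label{eq:second}
|x'-x''|^2\le\Big\lVert\sum_{l\le k}L^{(l)}H^{(l)}\Big\rVert_F^2\le C_kn^{j+k-2}.
\end{equation}
By Eqs.~\eqref{eq:weights}, \eqref{eq:first}, and \eqref{eq:second}, each term of Eq.~\eqref{eq:total} with $j\le k$ is at most $C_kn^k/r$. Dividing by $n^k$ and using $1/n\le1/r\le2\epsilon$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:smooth}}

Let $f(\rho)=\err_k(\cE(\rho),\cF(\rho))^{1/2}$. Lemma~\ref{lem:total}, applied to positive and negative parts, gives $|m_k(X)|\le C_kn^{k/2}\norm X_1$ for Hermitian $X$. Channels contract the trace norm, so $f$ is $C_k$-Lipschitz in trace distance.

The distribution $\cD_0$ is the image of Haar measure on $\mathrm{SO}(2n)$ or $\mathrm U(n)$. By Eq.~\eqref{eq:gvar}, a pure Gaussian state evolving under $Q(K)$ moves at speed at most $2\sqrt2|K|$ in trace norm. On these groups, geodesic distance is at most $\pi/2$ times Frobenius distance. So $f$ is $C_k$-Lipschitz on the group in the Frobenius metric.

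On either group, an $\ell$-Lipschitz function exceeds its mean by $x$ with probability at most $\exp(-cnx^2/\ell^2)$, for a universal $c>0$ \cite{Meckes}. Hence $u=\max(f-\E_{\cD_0}f,0)$ satisfies $\E_{\cD_0}\exp(nu^2/C_k)\le2$. The variational formula for relative entropy gives $\E_\cD u^2\le C_k(D_{\mathrm{KL}}(\cD\Vert\cD_0)+\ln2)/n$. Finally, $f^2\le2\E_{\cD_0}f^2+2u^2$, and Theorem~\ref{thm:emulate} applies to $\cD_0$. \qed

\subsection{Proof of Proposition~\ref{prop:floor}}

Let $\cE$ discard its input and prepare $(\ket{0000}+\ket{1111})/\sqrt2$ on each block of four modes. Fourteen stabilizers of this state have Majorana degree four, so $|m_2|^2=14$ on each block. The state $\cF(\rho)$ is a mixture of Gaussian states, so it has $|m_2|^2\le\binom42=6$ on each block. The squared distance is at least $(n/4)(\sqrt{14}-\sqrt6)^2\ge0.4n$. \qed

\section{Predicting an unknown fermionic process}\label{app:predict}

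We prove Theorem~\ref{thm:predict}. Let $X=\Pi\cE^\dagger(O)\Pi$, so that $\norm X_\tau\le1$. We estimate the components $X_j$ with $j\le k$ and discard the rest. By Eq.~\eqref{eq:mse}, discarding them costs at most $\max_{j>k}w_j$. All bounds below are uniform in $\cD$.

\subsection{Fixed parity}

Choose $\Lambda=\mathcal O(\epsilon^{-1}\sqrt{\log(2/\epsilon)})$ with $\Lambda\ge4$ and $4\sqrt{\log_2\Lambda}/\Lambda\le\epsilon/2$. Let $k\le n/2$ be the largest integer with $b_k\le\Lambda$. For $j\le n/2$ we have $j\le\log_2b_j$, so Eq.~\eqref{eq:wa} gives $w_j\le\epsilon/2$ for all $j>k$. Write $X=\sum_{S\in\mathcal S}\alpha_S\Pi\gamma_S$. By Eq.~\eqref{eq:binom}, at most $b_k^2\le\Lambda^2$ sets have $|S|\le2k$.

In each experiment, choose a uniformly random perfect matching of the Majorana operators. Prepare a uniformly random even-parity joint eigenstate $\rho$ of the matched pairs, apply $\cE$, and measure $O$ to get $y\in[-1,1]$. This input distribution is flat, with weights $\lambda_j=\binom nj/\binom{2n}{2j}$. For $|S|=2j$, the variable $y\Tr(\gamma_S\rho)/\lambda_j$ therefore has mean $\alpha_S$ and variance at most $1/\lambda_j$.

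With $N$ experiments and probability at least $1-\delta$, median-of-means estimation gives $|\hat\alpha_S-\alpha_S|^2\le C\log(\Lambda/\delta)/(\lambda_jN)$ for all retained $S$. Set $h(\rho)=\sum_S\hat\alpha_S\Tr(\gamma_S\rho)$. Lemma~\ref{lem:total} gives $w_j/\lambda_j\le\sqrt{8\log_2\Lambda}$ for $j\le k$. The estimation error is thus at most
\begin{equation}
C\Lambda^2\sqrt{\log\Lambda}\,\log(\Lambda/\delta)/N,
\end{equation}
which is at most $\epsilon/2$ for $N=\widetilde{\mathcal O}(\epsilon^{-3})\log(2/\delta)$. The running time is $N\Lambda^2\poly(n)$.

\subsection{Fixed particle number}

Suppose first that $8n(n+1)/\sqrt d\le\epsilon/2$, and that some $k\ge0$ with $k+1\le p_*/4$ has $\sqrt{8n}/\binom{p_*}{k+1}\le\epsilon/2$. Take the smallest such $k$. Then Eq.~\eqref{eq:wb} gives $w_j\le\epsilon/2$ for all $j>k$. If $k\ge1$, minimality gives $4^k\le(p_*/k)^k\le\binom{p_*}k\le2\sqrt{8n}/\epsilon$. Since $p_*\ge\nu_0n$, the number of monomials of degree at most $2k$ is at most $(en/k)^{2k}=\poly(n/\epsilon)$. Also $\kappa_j^{-1}\le C^j=\poly(n/\epsilon)$ for $j\le k$. Both bounds are trivial if $k=0$.

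In the remaining case, $1/\epsilon\ge2^{\Omega(n)}/\poly(n)$, and we take $k=p_*$. There are at most $4^n$ monomials and $\kappa_j^{-1}\le2^n$, so both quantities are again $\poly(n/\epsilon)$.

For each even set $R$ with $|R|\le2k$, estimate $\Tr(J(\gamma_R^\top\otimes O))$ to accuracy $\eta$. By linearity, this gives estimates of $\Tr(\tau Y^\dagger X)$ for $Y\in\tilde V_j$, and hence estimates $\hat X_j$ with
\begin{equation}
\norm{\hat X_j-X_j}_\tau^2\le\kappa_j^{-1}\binom{2n}{2j}\eta^2 .
\end{equation}
A basis of $\tilde V_j$ is computed in time $\poly(n/\epsilon)$ by closing the span of one $Y_{R,R'}$ under commutators with the operators $a_i^\dagger a_l$. Set $h(\rho)=\mathrm{Re}\sum_{j\le k}\Tr(\hat X_j\rho)$. Since $w_j\le1$, some $\eta=1/\poly(n/\epsilon)$ makes the estimation error at most $\epsilon/2$. Hoeffding's inequality and a union bound give the stated number of experiments. \qed

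\end{document}
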